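# STEIN ESTIMATION IN HIGH DIMENSIONS WITHOUT NORMALITY

Claude

*Autonomous unpublished manuscript*

Under $N(0,I)$ errors and normalized quadratic loss, the positive-part Stein estimator is asymptotically minimax on the ball $|\xi|^2\le qc$ as the dimension $q$ grows. Its limiting maximum risk, $c/(1+c)$, is unchanged when the errors are i.i.d. from any law $F$ with mean 0 and variance 1. We ask how far a statistician who knows $F$ can lower this maximum risk. Letting $q\to\infty$ with $F$ and $c$ fixed, we show:

- The gain is at most $Ce^{-c/200}$, where $C$ is an absolute constant. No density and no further moments are assumed.
- Exponential decay is the best possible. For errors $\pm1$, the gain is at least of order $c^{-6}2^{-c}$ as $c$ grows while staying away from the integers. At integer $c$, no $F$ allows any gain.
- The largest gain over all $F$ and $c$ is $3/2-\sqrt2$. The supremum of the ratio of the two maximum risks is 2.
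- Independence is essential. For i.i.d. blocks of uncorrelated errors, of arbitrary fixed length, the greatest lower bound on the limiting minimax risk is the polygon that interpolates $c/(1+c)$ at the integers. For uncorrelated errors whose mean square tends to 1 in probability, and non-integer $c$, it is $\lfloor c\rfloor/(1+\lfloor c\rfloor)$.

*AMS subject classification:* Primary 62C20; secondary 62J07, 60E07.

*Key words and phrases:* Minimax, high dimension, non-normal errors, least favorable prior, convolution power, infinitely divisible.

## 1. Introduction.

Let $X=\xi+Z$, where $\xi\in R^q$ is unknown and the error vector $Z$ has a known law satisfying

$$EZ=0,\qquad \operatorname{Cov}(Z)=I,\qquad |Z|^2/q\to1\ \text{ in probability as } q\to\infty. \tag{1.1}$$

Write $R_q(\hat\xi,\xi)=q^{-1}E_\xi|\hat\xi-\xi|^2$ and $B_q(c)=\{\xi:|\xi|^2\le qc\}$. The minimax risk on this ball is

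$$V_q(c)=\inf_{\hat\xi}\ \sup_{\xi\in B_q(c)}R_q(\hat\xi,\xi).$$

Building on Stein (1956) and James and Stein (1961), Beran (1993, Theorem 3.4) studied the estimator $\hat\xi_{PS}=[1-(q-2)/|X|^2]_+X$ under normal errors. He proved that its maximum risk on $B_q(c)$ and the minimax risk $V_q(c)$ both converge to

$$r_E(c)=c/(1+c).$$

This value is also an instance of Pinsker's (1980) bound.

The two limits rest on different assumptions. The risk calculation needs only (1.1). Beran's lower bound applies the Hunt-Stein theorem to the orthogonal group, and so needs spherically symmetric errors. Among i.i.d. errors, only normal ones qualify. For other laws, one might expect nonlinear rules to do much better than $\hat\xi_{PS}$. Discrete errors, for instance, leave information in the fine arithmetic structure of the observations.

Earlier work settles two special cases. Let $W$ have law $F$ and characteristic function $\varphi$. Let $\theta$ be independent of $W$, with variance $c$ and characteristic function $\psi$.

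(a) The regression of $\theta$ on $\theta+W$ is linear when $\psi=\varphi^c$. Conditions of this kind are classical (Kagan, Linnik and Rao 1973). Akyol, Viswanatha and Rose (2012) study this matching condition and note that it can always be met when $c$ is an integer.

(b) Ernst, Kagan and Rogers (2022) maximize the error of that regression over the law of $\theta$, with the names of signal and noise interchanged. They solve the problem for infinitely divisible $F$ and show by example that the solution can otherwise be complicated.

By the standard minimax Bayes argument (cf. Donoho and Johnstone 1994), these facts make $\hat\xi_{PS}$ asymptotically minimax for i.i.d. errors when $c$ is an integer or $F$ is infinitely divisible. In general, however, $\varphi^c$ is not a characteristic function. Interpolating between adjacent integers bounds the possible gain by $O(c^{-3})$. We know of no earlier bound that does better for arbitrary $F$.

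The main result of this paper, Theorem 3.2, shows that the largest possible gain is exponentially small in $c$, and no smaller. Its proof constructs, for any $F$ with a positive density, a prior that acts as a convolution power of non-integer order up to an exponentially small error. The bound on this error does not depend on $F$, and so extends to all laws.

Section 2 treats the Bayes problem for a single coordinate or block. It describes the new prior and two error laws that allow real gains. Section 3 transfers the results to the full model and finds the exact lower bounds for two classes of dependent errors. The two longer proofs are in Section 4.

## 2. The One-Block Submodel.

Call a law $F$ on $R^p$ *standardized* if it has mean 0 and identity covariance. In this section we observe $Y=\theta+W$, where $W$ has a standardized law $F$ and $\theta$ is independent of $W$ with prior law $\pi$. The case $p=1$ corresponds to i.i.d. errors. Let $\mathcal P(c)$ be the set of priors with $E|\theta|^2\le pc$, and put

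$$\beta(\pi)=p^{-1}E|\theta-E(\theta\mid Y)|^2,\qquad r_F(c)=\sup_{\pi\in\mathcal P(c)}\beta(\pi). \tag{2.1}$$

**2.1. Exact theory.** This subsection collects standard facts, including (a) and (b) above, in the form that we need.

The linear rule $cY/(1+c)$ has error $(cW-\theta)/(1+c)$. Given a prior with $c'=p^{-1}E|\theta|^2<\infty$, define

$$\zeta(Y)=E(\theta-cW\mid Y).$$

Since $p^{-1}E|\theta-cW|^2=c'+c^2$, orthogonal projection gives

$$r_E(c)-\beta(\pi)=\frac{c-c'+p^{-1}E|\zeta(Y)|^2}{(1+c)^2}. \tag{2.2}$$

In particular, $0\le r_F\le r_E$.

The estimator $Y-g(Y)$ has risk $\rho_g(\theta)=p^{-1}E|W-g(\theta+W)|^2$ at a fixed $\theta$. Let $\mathcal G$ denote the bounded Lipschitz maps from $R^p$ to $R^p$.

LEMMA 2.1. *The supremum in (2.1) is attained, and*

$$r_F(c)=\inf_{g\in\mathcal G}\ \sup_{\pi\in\mathcal P(c)}\int\rho_g\,d\pi. \tag{2.3}$$

*The function $r_F$ is concave, nondecreasing and 1-Lipschitz. If $W_n$ has a standardized law $F_n$ and $W_n\to W$ in $L^2$, then $\limsup_n r_{F_n}(c)\le r_F(c)$.*

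PROOF. The class $\mathcal G$ is dense in $L^2$ of every probability measure, so $\beta(\pi)=\inf_{\mathcal G}\int\rho_g\,d\pi$. Each $\rho_g$ is bounded and continuous. Hence $\beta$ is concave and upper semicontinuous, and it attains its maximum on the weakly compact convex set $\mathcal P(c)$.

Fan's (1953) minimax theorem permits the exchange of supremum and infimum for a function that is concave and upper semicontinuous on a compact convex set and convex in its other argument. This gives (2.3).

Concavity of $r_F$ follows from that of $\beta$, and monotonicity is clear. Together with $0\le r_F(c)\le c$, they imply the Lipschitz property. Finally, for fixed $g\in\mathcal G$, the risk $\rho_g$ under $F_n$ converges uniformly in $\theta$ to the risk under $F$. The last assertion thus follows from (2.3). ∎

Let $\bar r$ be the piecewise linear function that agrees with $r_E$ at $0,1,2,\ldots$. With $k=\lfloor c\rfloor$,

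$$r_E(c)-\bar r(c)=\frac{(c-k)(k+1-c)}{(k+1)(k+2)(1+c)}. \tag{2.4}$$

LEMMA 2.2. *For every standardized $F$ on $R^p$, $\bar r\le r_F\le r_E$. When $p=1$, the equality $r_F(c)=r_E(c)$ holds for all $c>0$ if and only if $F$ is infinitely divisible.*

PROOF. For an integer $c$, let $\theta$ be the sum of $c$ independent copies of $W$. Exchangeability gives $\zeta=0$, so $\beta(\pi)=r_E(c)$ by (2.2). Concavity now yields $r_F\ge\bar r$.

Let $p=1$. By uniqueness of Fourier transforms, $\zeta=0$ is equivalent to

$$\psi'\varphi=c\,\psi\varphi', \tag{2.5}$$

where $\psi$ is the characteristic function of $\theta$. If $F$ is infinitely divisible, then $\psi=\varphi^c$ solves (2.5) and has second moment $c$.

Conversely, suppose that $r_F=r_E$. By (2.2), the characteristic function $\psi_c$ of a maximizing prior solves (2.5). Also $|\psi_c(t)-1|\le|t|c^{1/2}$. On any given interval $[-T,T]$, for small $c$, we may therefore solve (2.5) to obtain $\varphi=\exp(c^{-1}\log\psi_c)$. Thus $\varphi$ has no zeros, and $\exp\{(\psi_c-1)/c\}\to\varphi$ pointwise as $c\to0$. Being a limit of compound Poisson laws, $F$ is infinitely divisible. ∎

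**2.2. A substitute for fractional convolution powers.** On the real line, the polygon $\bar r$ is far from the truth when $c$ is large.

THEOREM 2.3. *There is an absolute constant $C$ such that, for every standardized law $F$ on $R$ and every $c>0$,*

$$r_F(c)\ge r_E(c)-Ce^{-c/200}.$$

The proof is in Section 4. Its prior makes $\theta$ a constant plus a sum of $m<c$ conditionally independent draws from a randomly thinned version of $F$, proportional to

$$\{1-\omega(z)e^{x+\tau(z-z_0)}\}\,F(dz).$$

Here $z_0$ is the median of $F$ and the weight $\omega$ is built from its quartiles. The randomness in $(x,\tau)$ takes the place of the missing $c-m$ summands. With the right mixing density, the measure $E(\theta-cW;\,Y\in dy)$ is the integral of a divergence in $(x,\tau)$. Only boundary terms survive, and they are exponentially small.

**2.3. Two error laws that allow gains.** The first example is the symmetric two-point law.

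THEOREM 2.4. *Let $F$ be uniform on $\{-1,1\}$. Then $r_F(c)=c/2$ for $0\le c\le1$. If $c>1$ and $d$ is the distance from $c$ to the nearest integer, then*

$$r_E(c)-r_F(c)\ \ge\ \frac{(1-1/c)\,d^3}{60(1+c)^6}\,2^{-c}. \tag{2.6}$$

This theorem is also proved in Section 4.

The second example is the standardized law $F_p$ that is uniform on the $2p$ points $\pm p^{1/2}\mathbf e_i$, where $\mathbf e_1,\ldots,\mathbf e_p$ are the coordinate vectors.

LEMMA 2.5. *Let $F=F_p$ and $0<\eta<1/2$. There is a Borel map $g$ such that, for every $\theta$, with $a=|\theta|^2/p$,*

$$\rho_g(\theta)\le r_E\big(\lfloor a/(1-\eta)^2\rfloor\big)+\frac{4a}{p\eta^2}. \tag{2.7}$$

PROOF. Put $S(y)=\{i:|y_i|\ge(1-\eta)p^{1/2}\}$. Let $g(y)$ be the average of the vectors $p^{1/2}\operatorname{sgn}(y_i)\mathbf e_i$ over $i\in S(y)$, or 0 if $S(y)$ is empty. The number $N$ of elements of $S(\theta)$ is at most $a/(1-\eta)^2$.

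Let $j$ be the coordinate in which $W$ is nonzero. If $|\theta_j|\le\eta p^{1/2}$, then $S(Y)$ consists of $S(\theta)$ and the new element $j$, and $Y_j$ has the sign of $W_j$. The loss is then $1-2/(N+1)+1/(N+1)=r_E(N)$. The complementary event has probability at most $a/(p\eta^2)$, and the loss never exceeds 4. ∎

## 3. The Full Model.

We return to $X=\xi+Z$ in $R^q$. In the *block model*, $Z$ consists of $q/p$ independent blocks with a common standardized law $F$ on $R^p$, and $q$ increases through multiples of $p$. Condition (1.1) then holds by the law of large numbers.

**3.1. Asymptotic risks.** The next theorem identifies $r_E-r_F$ as the gain that is available over the Stein estimator. Its last assertion uses Beran's device of first estimating $|\xi|^2$.

THEOREM 3.1. *Under (1.1), for every finite $c>0$,*

$$\lim_{q\to\infty}\ \sup_{\xi\in B_q(c)}\big|R_q(\hat\xi_{PS},\xi)-r_E(|\xi|^2/q)\big|=0. \tag{3.1}$$

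*In the block model, $V_q(c)\to r_F(c)$. In that model there are also estimators $\hat\xi_F$, not depending on $c$, such that for every finite $c>0$,*

$$\limsup_{q\to\infty}\ \sup_{\xi\in B_q(c)}\big[R_q(\hat\xi_F,\xi)-r_F(|\xi|^2/q)\big]\le0. \tag{3.2}$$

PROOF. For (3.1), it is enough to consider sequences with $|\xi|^2/q\to a$. By Scheffé's lemma, $|Z|^2/q\to1$ in $L^1$. Also $E(\xi'Z/q)^2\to0$. Hence $|X|^2/q\to1+a$ in $L^1$. The shrinkage factor of $\hat\xi_{PS}$ lies in $[0,1]$ and tends in probability to $h=r_E(a)$. Therefore $q^{-1}E|\hat\xi_{PS}-hX|^2\to0$, while the risk of $hX$ tends to $h^2+(1-h)^2a=r_E(a)$.

Next, apply a rule $y-g(y)$ to each block. The resulting risk is the integral of $\rho_g$ against the empirical law of the blocks of $\xi$. That law belongs to $\mathcal P(c)$ when $\xi\in B_q(c)$. Thus $V_q(c)\le r_F(c)$ by (2.3).

For the reverse bound, estimators may be projected onto $B_q(c)$ without increasing their risk there. It follows that any prior on $R^q$ with finite second moment and normalized Bayes risk $\beta$ satisfies

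$$V_q(c)\ge\beta-2E\big[(c+|\xi|^2/q)\,1\{|\xi|^2>qc\}\big]. \tag{3.3}$$

Draw the blocks of $\xi$ independently from $(1-\eta)\pi+\eta\delta_0$, where $\pi$ attains (2.1). By concavity, $\beta\ge(1-\eta)r_F(c)$. The expectation in (3.3) tends to zero, because $|\xi|^2/q$ converges in $L^1$ to a constant less than $c$. Letting $\eta\to0$ proves that $V_q(c)\to r_F(c)$.

Finally, fix an integer $j\ge2$. For $1\le i\le j^2$, choose $g_i\in\mathcal G$ within $1/j$ of the infimum in (2.3) at $c=i/j$. Use the blockwise rule indexed by the least such $i$ with $i/j\ge|X|^2/q-1+1/j$, or by $j^2$ if there is none. Write $a=|\xi|^2/q$. Uniformly on $B_q(j-1)$, the selected index satisfies $a\le i/j\le a+3/j$ with probability tending to 1.

The loss of each of the $j^2$ rules is $|Z|^2/q$ plus an average of independent terms with bounded second moments. It therefore differs from its bounded expectation by $o(1)$ in $L^1$, uniformly in $\xi$. By the Lipschitz property of $r_F$, the selected rule has risk at most $r_F(a)+5/j$ throughout $B_q(j-1)$ for all large $q$. Letting $j$ increase slowly enough with $q$ gives (3.2). ∎

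**3.2. Independent errors.** Take $p=1$ and define

$$\Delta_F(c)=\lim_{q\to\infty}\Big[\sup_{\xi\in B_q(c)}R_q(\hat\xi_{PS},\xi)-V_q(c)\Big],\qquad \Delta(c)=\sup_F\Delta_F(c),$$

where $F$ ranges over all standardized laws on $R$.

THEOREM 3.2. *For i.i.d. errors with mean 0 and variance 1, the following hold.*

*(a) $\Delta(c)=0$ if and only if $c$ is an integer. For a given $F$, $\Delta_F$ vanishes identically if and only if $F$ is infinitely divisible.*

*(b) For $0<c\le1$, $\Delta(c)=c(1-c)/\{2(1+c)\}$.*

*(c) For $c>1$ at distance $d$ from the integers, with $C$ an absolute constant,*

$$\frac{(1-1/c)\,d^3}{60(1+c)^6}\,2^{-c}\ \le\ \Delta(c)\ \le\ \min\{r_E(c)-\bar r(c),\ Ce^{-c/200}\}. \tag{3.4}$$

*(d) The maximum of $\Delta$ is $3/2-\sqrt2$, attained at $c=\sqrt2-1$. The supremum over $F$ and $c$ of the limiting ratio of the maximum risk of $\hat\xi_{PS}$ to $V_q(c)$ is 2.*

PROOF. Theorem 3.1 gives $\Delta_F=r_E-r_F$. Parts (a) to (c) then follow from Lemma 2.2 and Theorems 2.3 and 2.4.

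The function in (b) has the maximum stated in (d), whereas (2.4) is at most $1/48$ for $c\ge1$. For $c\le1$, the ratio $r_E/r_F$ is at most $2/(1+c)$, with equality for errors $\pm1$. For $c\ge1$ it is less than 2, because $r_F(c)\ge1/2$. ∎

Knowledge of the error law thus lowers the limiting maximum risk by at most .086. Along the half-integers, the exponential rate at which $\Delta(c)$ decays lies between $1/200$ and $\log2$. We have not determined the exact rate.

**3.3. Uncorrelated errors.** Dependence does not affect the limit (3.1), but it changes the order of the possible gain.

THEOREM 3.3. *(a) For every $c>0$, the infimum of $\lim_qV_q(c)$ over all block models, of all block lengths, is $\bar r(c)$.*

*(b) Let $c>0$ be a non-integer. Every sequence of error laws satisfying (1.1) has*

$$\liminf_{q\to\infty}V_q(c)\ge r_E(\lfloor c\rfloor),$$

*and $V_q(c)\to r_E(\lfloor c\rfloor)$ when $Z$ has the law $F_q$.*

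PROOF. The lower bound in (a) follows from Lemma 2.2 and Theorem 3.1. The function $\bar r$ is concave and increasing, and $r_E(\lfloor t\rfloor)\le\bar r(t)$. Hence (2.7) and Jensen's inequality give

$$r_{F_p}(c)\le\bar r\big(c/(1-\eta)^2\big)+4c/(p\eta^2).$$

Let $p\to\infty$ and then $\eta\to0$.

For (b), let $\xi$ be the sum of $k=\lfloor c\rfloor$ independent copies of $Z$. As in Lemma 2.2, the Bayes risk is $r_E(k)$. The inner product of two such copies has second moment $q$, so $|\xi|^2/q\to k<c$ in $L^1$. The lower bound follows from (3.3). For the upper bound, use (2.7) with $p=q$ and with $\eta$ so small that $\lfloor c/(1-\eta)^2\rfloor=k$. ∎

At large half-integers $c$, the greatest gain over the Stein estimator is therefore of order $c^{-2}$ under (1.1), of order $c^{-3}$ for independent blocks, and exponentially small for i.i.d. coordinates.

## 4. Proofs.

Throughout this section $p=1$. For bounded Borel $g$ and fixed $\theta$, put

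$$Lg(\theta)=E[(\theta-cW)g(\theta+W)].$$

Under a prior $\pi$, we have $\int Lg\,d\pi=E[\zeta(Y)g(Y)]$.

PROOF OF THEOREM 2.3. We may assume that $F$ has a strictly positive density. Indeed, $W$ is the $L^2$ limit of $(1-\eta)^{1/2}W+\eta^{1/2}W'$ as $\eta\to0$, where $W'$ is an independent standard normal variable, and the last assertion of Lemma 2.1 applies. By enlarging $C$, we may also assume that

$$\lambda=c/170-5\ge1.$$

Write $\|\mu\|$ for the mass of a positive measure $\mu$.

*Step 1: a family of measures.* Let $z_-<z_0<z_+$ be the quartiles of $F$. By Chebyshev's inequality they lie in $[-2,2]$, so $a_-=z_0-z_-$ and $a_+=z_+-z_0$ are at most 4. Define

$$v(z)=\max\Big\{\frac{z-z_0}{a_+},\frac{z_0-z}{a_-}\Big\},\qquad \omega(z)=e^{-1/2-v(z)},$$

$$\sigma=\int\omega\,dF,\qquad u=\sigma^{-1}\int z\,\omega(z)\,F(dz).$$

Since $\omega\ge e^{-3/2}$ on $[z_-,z_+]$, we have $1/9\le\sigma\le e^{-1/2}$. By Cauchy-Schwarz, $|u|\le3$. Put

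$$m=\lfloor(1-\sigma)c\rfloor,\qquad \nu=c-m.$$

Let $\alpha=(x,\tau)$ range over the rectangle

$$Q=[-1/2,\,1/2]\times[-1/a_-,\,1/a_+],$$

and set $\ell(z)=x+\tau(z-z_0)$. Then $\ell\le1/2+v$, so $\omega e^\ell\le1$. The following are therefore positive measures:

$$A_\alpha=\omega e^{\ell}F,\qquad H_\alpha=F-A_\alpha,\qquad K_\alpha=(1-\sigma)^{-m}e^{\nu\ell(u)}\,\delta_{\nu u}*H_\alpha^{*m}. \tag{4.1}$$

If $\tau\ge0$, then $\omega e^\ell\le e^{-1}$ on $z\le z_-$. If $\tau\le0$, the same holds on $z\ge z_+$. Hence

$$\|H_\alpha\|\ge(1-e^{-1})/4\ge1/7. \tag{4.2}$$

Thus $H_\alpha/\|H_\alpha\|\le7F$, and Minkowski's inequality gives

$$\int\theta^2K_\alpha(d\theta)\le(3\nu+7^{1/2}m)^2\|K_\alpha\|\le9c^2\|K_\alpha\|. \tag{4.3}$$

*Step 2: a divergence identity.* Let $D\mu$ denote the signed measure $z\,\mu(dz)$. The operator $D$ obeys the product rule for convolution. Drop the subscript $\alpha$ and put

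$$J=m(1-\sigma)^{-m}e^{\nu\ell(u)}\,\delta_{\nu u}*H^{*(m-1)},$$

so that $J*H=mK$. We have $\partial_xA=A$ and $\partial_\tau A=DA-z_0A$. These derivatives exist and are continuous in total variation on $Q$, by dominated convergence. From (4.1),

$$\begin{aligned}
DK&=\nu uK+J*(DF-DA),\\
\partial_xK&=\nu K-J*A,\\
\partial_\tau K+z_0\partial_xK&=\nu uK-J*DA.
\end{aligned}$$

The first and third lines give $DK=\partial_\tau K+z_0\partial_xK+J*DF$. Since $m+\nu=c$, the second gives $J*F=mK+J*A=cK-\partial_xK$. Consequently,

$$F*DK-c\,DF*K=F*\partial_\tau K-(DF-z_0F)*\partial_xK. \tag{4.4}$$

The integral of $g$ against the left side of (4.4) is $\int Lg\,dK$. With $ds$ denoting arc length, define

$$\Pi=\iint_QK_\alpha\,dx\,d\tau,\qquad \Gamma=\int_{\partial Q}K_\alpha\,ds.$$

Integrate (4.4) over $Q$ and use $\max(1,|W-z_0|)\le2+|W|$. For every bounded Borel $g$, this yields

$$\Big|\int Lg\,d\Pi\Big|\le\int E\big[(2+|W|)\,|g(\theta+W)|\big]\,\Gamma(d\theta). \tag{4.5}$$

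*Step 3: the boundary has little mass.* Let

$$\Psi(\alpha)=\sigma\ell(u)+(1-\sigma)\log\frac{\|H_\alpha\|}{1-\sigma}.$$

Jensen's inequality gives $e^{\ell(u)}\le\sigma^{-1}\int\omega e^\ell\,dF\le9$. Since $0\le\nu-\sigma c<1$, it follows from (4.2) that

$$\|K_\alpha\|=e^{c\Psi(\alpha)}\Big[\frac{(1-\sigma)e^{\ell(u)}}{\|H_\alpha\|}\Big]^{\nu-\sigma c}\le63\,e^{c\Psi(\alpha)}. \tag{4.6}$$

Put $\chi(s)=e^s-1-s\ge0$. The inequality $\log y\le y-1$ shows that

$$\Psi(\alpha)\le-\int\omega\,\chi(\ell)\,dF.$$

We bound the integrand from below on each side of $Q$.

- If $x=1/2$, then $\ell\ge1/2$ on one of the intervals $[z_-,z_0]$ and $[z_0,z_+]$. There $\omega\chi(\ell)\ge e^{-3/2}\chi(1/2)$.
- If $x=-1/2$, then $\ell\le-1/2$ on one of those intervals. There $\omega\chi(\ell)\ge e^{-3/2}\chi(-1/2)$.
- If $\tau=1/a_+$, then $\ell\ge v-1/2\ge1/2$ on $[z_+,\infty)$. Since $e^{-s}\chi(s)$ increases for $s\ge0$, on this set
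$$\omega\chi(\ell)\ge e^{-1}e^{-(v-1/2)}\chi(v-1/2)\ge e^{-3/2}\chi(1/2).$$
- If $\tau=-1/a_-$, the same argument applies on $(-\infty,z_-]$.

Each of these sets has probability $1/4$, and $\chi(-1/2)<\chi(1/2)$. Therefore

$$\Psi\le-\tfrac14e^{-3/2}\chi(-1/2)<-1/170\quad\text{on }\partial Q.$$

By (4.6), $\|K_\alpha\|\le e^{-\lambda}$ on $\partial Q$.

The perimeter of $Q$ is not bounded uniformly in $F$, so we compare the boundary with the interior along rays. The function $\|H_\alpha\|$ is positive and concave in $\alpha$. Hence $\log\|K_\alpha\|$ is concave, and it vanishes at $\alpha=0$. For $\alpha\in\partial Q$ and $0\le t\le1$, we get

$$\|K_{t\alpha}\|\ge\|K_\alpha\|^t\ge e^{\lambda(1-t)}\|K_\alpha\|.$$

Every side of $Q$ is at distance at least $1/4$ from the origin. Integrating over the four triangles that join the origin to the sides gives

$$\|\Pi\|\ge\frac14\|\Gamma\|\int_0^1te^{\lambda(1-t)}dt\ge\frac{e^\lambda}{8e\lambda^2}\|\Gamma\|. \tag{4.7}$$

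The last inequality uses only the range $t\le1/\lambda$.

*Step 4: the prior.* Take

$$\pi=\frac{\Pi+\Gamma}{\|\Pi\|+\|\Gamma\|},\qquad \epsilon=\frac{\|\Gamma\|}{\|\Pi\|+\|\Gamma\|}.$$

By (4.7), $\epsilon\le8e\lambda^2e^{-\lambda}$. Including $\Gamma$ in the prior is what allows an $L^2$ bound without higher moments.

Let $E_1$ denote expectation under the prior $\Gamma/\|\Gamma\|$, and let $T=2+|W|+|\theta-cW|$. From (4.3), $E_1T^2\le25c^2$ and $E_1Y^2\le16c^2$. From (4.5),

$$\big|E_\pi[(\theta-cW)g(Y)]\big|\le\epsilon\,E_1[T\,|g(Y)|]. \tag{4.8}$$

Since $\epsilon E_1g^2(Y)\le E_\pi g^2(Y)$, the right side is at most $5c\,\epsilon^{1/2}\{E_\pi g^2(Y)\}^{1/2}$. Taking the supremum over bounded $g$ gives

$$E_\pi\zeta^2(Y)\le25c^2\epsilon.$$

By truncation, (4.8) also holds for $g(y)=y$. With $c'=E_\pi\theta^2$, this choice gives $|c'-c|\le20c^2\epsilon$.

Lemma 2.1 implies $r_F(c)\ge\beta(\pi)-|c'-c|$. Combining these bounds with (2.2), we obtain

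$$r_E(c)-r_F(c)\le65c^2\epsilon\le C_0\,c^4e^{-c/170}\le Ce^{-c/200}$$

for absolute constants $C_0$ and $C$. ∎

PROOF OF THEOREM 2.4. First let $g$ be the projection of $R$ onto $[-1,1]$. For $\theta\ge0$, we have $g(\theta+1)=1$ and $|g(\theta-1)+1|\le\theta$. By symmetry, $\rho_g(\theta)\le\theta^2/2$ for all $\theta$. Thus $r_F(c)\le c/2$, and Lemma 2.2 gives equality for $c\le1$.

Now let $c>1$. We may assume $d>0$. Put $n=1+c$ and $\kappa=d/(2n)$. We shall construct a new Borel function $g$, with $|g|\le1$, such that $G(\theta)=\max\{|g(\theta-1)|,|g(\theta+1)|\}$ satisfies

$$Lg(\theta)\ge\kappa\,G(\theta)\quad\text{for all }\theta, \tag{4.9}$$

$$G(\theta)\ge\frac{d\,2^{-c}}{15n^2}\quad\text{for }|\theta|<c. \tag{4.10}$$

These inequalities suffice. For any $\pi\in\mathcal P(c)$, we have $g^2(Y)\le G(\theta)$, and hence

$$E\zeta^2(Y)\ge2\kappa E[\zeta(Y)g(Y)]-\kappa^2Eg^2(Y)\ge\kappa^2EG(\theta).$$

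Also $P(|\theta|<c)\ge1-1/c$. Bound (2.6) then follows from (4.10) and (2.2).

The construction can be carried out separately for each coset of the even integers. Write such a coset as $\{\theta_i=c-2(i-t)\}$, where $i$ runs through the integers and $0\le t<1$. With $g_i=g(\theta_i+1)$,

$$Lg(\theta_i)=(c-i+t)g_{i+1}-(i-t)g_i. \tag{4.11}$$

The reflected coset has a parameter $t'$ with $t+t'\equiv-c\pmod1$. At least one of $t$ and $t'$ therefore lies in $[d/2,\,1-d/2]$. Replacing $g(y)$ by $-g(-y)$ replaces $Lg(\theta)$ and $G(\theta)$ by $Lg(-\theta)$ and $G(-\theta)$. So it is enough to treat $t\in[d/2,\,1-d/2]$ and to define $g$ on the remaining cosets by reflection.

Set $g_i=0$ for $i<0$, $g_0=1$, and $g_i=-w_i$ for $i\ge1$, where

$$w_1=\frac t{2n},\qquad w_{i+1}=\Big(1-\frac1n\Big)b_iw_i,\qquad b_i=\frac{i-t}{\max\{i-t,\ c-i+t\}}.$$

These formulas are continuous in $t$, so $g$ is Borel. The $w_i$ decrease, so $|g|\le1$.

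To check (4.9), use (4.11). For $i\le-2$, both sides vanish. For $i=-1$ and $i=0$, we have $G(\theta_i)=1$, while $Lg(\theta_{-1})=n+t$ and $Lg(\theta_0)\ge t/2\ge\kappa$. For $i\ge1$, we have $G(\theta_i)=w_i$ and

$$Lg(\theta_i)\ge(i-t)w_i/n\ge\kappa w_i.$$

To check (4.10), let $k=\lfloor c\rfloor$. The factors $b_i$ that differ from 1 are those with $1\le i<c/2+t$. Their number $N$ is at most $k+1$. If $N\ge1$, then

$$\prod_{i=1}^Nb_i\ \ge\ \frac{(1-t)(N-1)!}{(k+1)k\cdots(k+2-N)}=\frac{1-t}{(k+1)\binom{k}{N-1}}\ \ge\ \frac{1-t}{n2^c}.$$

The final bound holds trivially if $N=0$. When $|\theta_i|<c$, we have $1\le i<n$, and so $(1-1/n)^{i-1}\ge e^{-1}$. Since $t(1-t)\ge3d/8$,

$$G(\theta_i)=w_i\ge\frac{t(1-t)}{2e\,n^22^c}\ge\frac{d\,2^{-c}}{15n^2}.$$

This proves (4.10). ∎
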